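\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\epsilon}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\TV}{\operatorname{TV}}

\title{\bf Stochastic Nonconvex-Strongly-Concave Minimax Optimization in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how dimension affects the oracle complexity of smooth, unconstrained, nonconvex-strongly-concave minimax optimization. Each oracle call returns a fresh unbiased gradient estimate with variance at most $\sigma^2$, and no function value. Let $L$ be the smoothness constant, $\kappa$ the condition number and $\Delta$ the initial primal gap. Existing proofs of the $\Omega(\kappa L\Delta\sigma^2\eps^{-4})$ lower bound need a dimension that grows polynomially in $1/\eps$. For $\kappa\ge8$ and sufficiently small $\eps$, we prove this bound with twelve primal and twelve dual variables, against all randomized algorithms, using additive Gaussian noise. In the same range, and in any fixed primal and dual dimensions of at least twelve, the complexity of Moreau-envelope stationarity is $L\Delta\eps^{-2}\max\{1,\kappa\sigma^2\eps^{-2}\}$ up to logarithmic factors. In contrast, with at most eight primal variables and a fixed dual dimension, we lower the exponent of $1/\eps$ below four by a small universal constant. The results carry over to nonconvex minimization: for fixed $\sigma>0$, SGD is optimal in every dimension $d\ge12$ and polynomially suboptimal for $d\le8$. Noise therefore raises the critical dimension, which is six for exact gradients. Dimensions nine to eleven remain open.
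\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the nonconvex-strongly-concave (NC-SC) problem
\begin{equation}\label{eq:problem}
 \min_{x\in\R^{d_x}}\Phi(x),\qquad \Phi(x):=\max_{y\in\R^{d_y}}f(x,y).
\end{equation}
Here $\nabla f$ is $L$-Lipschitz, $f(x,\cdot)$ is $\mu$-strongly concave, $\kappa=L/\mu$, and $\Phi(0)-\inf\Phi\le\Delta$. An algorithm sees unbiased gradients with variance at most $\sigma^2$ and must return an $\eps$-stationary point. Throughout, we write
\begin{equation}\label{eq:ST}
 T:=\frac{L\Delta}{\eps^2},\qquad S:=\max\Bigl\{1,\frac{\kappa\sigma^2}{\eps^2}\Bigr\}.
\end{equation}
Informally, $T$ counts descent steps and $S$ counts the samples needed for one reliable step.

\citet{zwy} proved that zero-respecting algorithms need $\Omega(ST)$ oracle calls. This matches the leading term of SAPD+ \citep{sapd} in $\kappa$ and $\eps$. Their proof lifts the hard minimization instance of \citet{arjevani}, which uses a new coordinate for each descent step. They ask whether a comparable bound survives in fixed dimension. The same issue arises for minimization, where \citet{arjevani} expected that high dimension could not be entirely avoided.

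In fixed dimension, a smooth valley is wide in proportion to the square root of its depth, so an algorithm may find a later part of a descent path by searching. Such a search is especially attractive under noise, because a steep valley wall can be detected with far fewer samples than a gradient of size $\eps$. This leads to the following question.
\begin{quote}
\textit{In which fixed dimensions must an algorithm pay the product $ST$?}
\end{quote}

\paragraph{Contributions.}
We locate the critical dimension between nine and twelve. All results concern oracles that return gradients only and use a fresh sample at each call.

First, for $\kappa\ge8$, $T$ above a universal constant, and $d_x,d_y\ge12$, every randomized algorithm needs
\[
 \Omega(ST)
\]
calls to reach either primal or Moreau-envelope stationarity (Theorem~\ref{thm:lower}). No logarithm is lost, and the noise is additive, Gaussian and independent of the objective. This answers the fixed-dimension question of \citet{zwy} in the bounded-variance setting.

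Second, $\tO(ST)$ calls suffice for Moreau-envelope stationarity in every fixed dimension (Theorem~\ref{thm:upper}). The lower bound is thus tight up to logarithms at every noise level, including $\sigma=0$.

Third, for $d_x\le8$ and any fixed $d_y$, the same criterion can be met with
\[
 \tO\bigl(ST\min\{S,T\}^{-\delta}\bigr)
\]
calls, where $\delta>0$ is a small universal constant (Theorem~\ref{thm:fast}).

Corollary~\ref{cor:min} gives the corresponding results for minimization. In dimensions six, seven and eight, gradient descent has the optimal exponent \citep{opw}, but its stochastic version does not. Table~\ref{tab:summary} collects the minimax results.

\begin{table}[t]
\centering
\caption{Leading stochastic term of the oracle complexity under bounded variance}
\label{tab:summary}
\small
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Dimension}&\textbf{Reference}&\textbf{Scope}&\textbf{Complexity}\\
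\midrule
Any&\citet{sapd}&Moreau&$\mathcal O(\kappa\eps^{-4})$\\
Grows with $1/\eps$&\citet{zwy}&Both criteria, zero-respecting&$\Omega(\kappa\eps^{-4})$\\
Grows with $1/\eps$&\citet{wu}&Primal, randomized&$\Omega(\kappa\eps^{-4})$\\
\midrule
$d_x=d_y=12$&Theorem~\ref{thm:lower}&Both criteria, randomized&$\Omega(\kappa\eps^{-4})$\\
$d_x\le8$, $d_y$ fixed&Theorem~\ref{thm:fast}&Moreau&$\tO(\kappa\eps^{-4+2\delta})$\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize\textbf{Note:} $L$, $\Delta$ and $\sigma>0$ are held fixed.}
\end{table}

Our starting point is that the quadratic lift of \citet{zwy} preserves dimension. It therefore suffices to build one hard function on $\R^{12}$. We hide a descending path in a hierarchy of wide, flat rooms with narrow exits. The sizes are chosen so that the squared gradient of each hidden feature, multiplied by the probability of querying it, is summable along the path. The algorithm for $d_x\le8$ shows that this balance is impossible there. Whenever a search for a lower point becomes too expensive, the search has revealed a large sublevel set. Large sublevel sets are in turn easy to hit by sampling.

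\section{Related Literature}\label{sec:related}

\paragraph{Lower Bounds for Minimax Optimization.}
With exact gradients and unrestricted dimension, \citet{li} and \citet{zhang21} obtained $\Omega(\sqrt\kappa\,T)$ for zero-respecting and linear-span methods. The stochastic term $\kappa\eps^{-4}$ is due to \citet{zwy} and \citet{zhou}. \citet{wu} established it for arbitrary randomized algorithms, as part of a dimension-free characterization of primal stationarity up to logarithms. These proofs of the $\eps^{-4}$ term all use chains whose dimension grows with $T$.

\paragraph{Stationary Points in Fixed Dimension.}
Exact oracles in low dimension were studied by \citet{bm}, \citet{chewi} and \citet{hz}. The closest work to ours is that of \citet{opw}. For exact values and gradients on $\R^d$, they show that the randomized exponent equals two precisely when $d\ge6$. They also report an independent lower bound of \citet{zls} for $d\ge7$ that loses no logarithm. Nested rooms with hidden exits, and the coupling of two paths at a random breakpoint, both appear in \citet{opw}. With an exact oracle, it is enough to control where two instances differ. We must also control how much they differ, at every scale, to obtain the factor $S$.

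\paragraph{Techniques.}
Lemma~\ref{lem:two} is a version for noisy replies of the relational adversary method of \citet{aaronson}. Combining random sampling with descent goes back to \citet{aldous} and is used by \citet{opw}. Searching a separating surface is the basis of the methods of \citet{bm} and \citet{hz}. We also use the center-of-gravity method and median-of-means estimation \citep{ny}, multilevel Monte Carlo \citep{giles}, successive elimination \citep{emm}, and the order underlying Ekeland's principle \citep{ekeland}. Multilevel estimation was applied to Moreau-envelope gradients by \citet{asi}.

\section{Problem Setup and Oracle Complexity}\label{sec:setup}
Norms are Euclidean unless marked otherwise. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

\paragraph{Function class.}
We consider all $f$ satisfying the assumptions stated after~\eqref{eq:problem} and $\norm{\nabla f(0,0)}\le G$, for a given $G\ge\sqrt{L\Delta}$. The parameter $G$ enters only through logarithms in the upper bounds. The Moreau envelope is
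\[
 P(x):=\min_u\{\Phi(u)+L\norm{u-x}^2\}.
\]
We use the following standard facts \citep[Lemma~A.1]{zwy}. The function $\Phi$ is $L$-weakly convex and has a $2\kappa L$-Lipschitz gradient. The minimizer $u_x$ above is unique, and
\begin{equation}\label{eq:envelope}
 \nabla P(x)=2L(x-u_x)=\nabla\Phi(u_x).
\end{equation}

\paragraph{Oracle class.}
A call at $(x,y)$ draws a fresh seed and returns a vector with mean $\nabla f(x,y)$ and variance at most $\sigma^2$. Function values are not returned. This restriction matters in fixed dimension, since finite differences of exact values would remove the noise.

\subsection{Algorithm Class and Complexity Measurement}
Queries and the output $\hat x$ may be arbitrary measurable functions of past replies and internal randomness. Only oracle calls are counted. Let $\mathcal C_\eps(d_x,d_y)$ be the least budget with which some algorithm achieves $\norm{\nabla P(\hat x)}\le\eps$ with probability at least $2/3$ on every instance of these dimensions. The notation $\tO$ hides factors polynomial in $d_x+d_y$ and in $\log(\kappa TG/\eps)$.

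\subsection{Hard Instance Construction}
Let $\omega$ be a finite ordered list of independent random vectors. For a position $i$ in the list, let $\omega^i$ be the list obtained by independently resampling all entries after $i$.

\begin{proposition}[Hard Family]\label{prop:family}
There are universal $c_0,C_0>0$ with the following property. For every sufficiently large power of two $N$, there exist a list $\omega$, a set $\mathcal I$ of at least $N/C_0$ positions, smooth functions $F_\omega:\R^{12}\to\R$, sets $Z_\omega\subset\R^{12}$, and functions $E_i(u,\omega)\in\{0\}\cup[1,\infty)$, such that for all $i\in\mathcal I$ and $u\in\R^{12}$:
\begin{enumerate}[label=\textup{(\alph*)},itemsep=1pt]
\item $\nabla F_\omega$ is $C_0$-Lipschitz, $\norm{\nabla F_\omega(0)}\le3$, and $F_\omega(0)-\inf F_\omega\le C_0N$;
\item $\norm{\nabla F_\omega}\ge c_0$ outside $Z_\omega$, and $\Prob(Z_\omega\cap Z_{\omega^i}\ne\emptyset)\le1/10$;
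\item $\norm{\nabla F_\omega(u)-\nabla F_{\omega^i}(u)}^2\le C_0\bigl(E_i(u,\omega)+E_i(u,\omega^i)\bigr)$;
\item $\sum_{i\in\mathcal I}\E\bigl[E_i(u,\omega^i)\mid\omega\bigr]\le C_0$ for every value of $\omega$.
\end{enumerate}
\end{proposition}

Property (d) takes the place of the zero-chain property. It bounds the total signal that one query carries about all $|\mathcal I|$ alternative futures of the path. Appendix~\ref{app:family} gives the construction.

To pass to minimax problems we use the following special case of Propositions~3.1 and~F.1 of \citet{zwy}.

\begin{proposition}[Quadratic Lift]\label{prop:lift}
Let $F$ be twice continuously differentiable and bounded below, with a $C_0$-Lipschitz gradient. Let $\kappa\ge8$, $q>0$, $\gamma=\sqrt\kappa/2$, $\beta=\mu/(4C_0q)$, and
\[
 f(x,y)=\frac q\beta F(\beta y)-\frac{5\mu}8\norm{y-\gamma x}^2.
\]
Then $\nabla f$ is $L$-Lipschitz, $f(x,\cdot)$ is $\mu$-strongly concave, and $\nabla\Phi$ is $(5L/64)$-Lipschitz. Moreover,
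\[
 \Phi(0)-\inf\Phi\le\frac q\beta\bigl(F(0)-\inf F\bigr)+\frac{q^2\norm{\nabla F(0)}^2}{2\mu},
 \qquad
 \norm{\nabla\Phi(x)}\ge\frac56\gamma q\,\norm{\nabla F(\beta\gamma x)}.
\]
\end{proposition}

\subsection{The Resampling Mechanism}
For probability densities $\phi,\phi'$, let $\mathsf h^2=\frac12\int(\sqrt\phi-\sqrt{\phi'})^2$ be the squared Hellinger distance.

\begin{lemma}[Distinguishing Two Oracles]\label{lem:two}
Suppose the reply laws of two oracles satisfy $\mathsf h^2(O(u),O'(u))\le e(u)+e'(u)$ for every $u$, where $e,e'\ge0$. Consider an algorithm with queries $u_1,\dots,u_Q$. Let $\Pi$ and $\Pi'$ be the laws of its transcript, including its internal seed, under $O$ and $O'$. Then
\[
 \TV(\Pi,\Pi')^2\le8\,\E_{\Pi}\sum_{j=1}^Qe'(u_j)+8\,\E_{\Pi'}\sum_{j=1}^Qe(u_j).
\]
\end{lemma}

The lemma evaluates $e'$ along the run on $O$, and $e$ along the run on $O'$. In our application the run on $F_\omega$ is independent of the resampled entries of $\omega^i$. Property (d) therefore applies to adaptive queries.

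\section{The Lower Bound in Dimension Twelve}\label{sec:lower}

\begin{theorem}[Lower Bound]\label{thm:lower}
There are universal $c,T_0>0$ such that the following holds whenever $\kappa\ge8$, $T\ge T_0$, $\sigma\ge0$ and $d_x,d_y\ge12$. There is a distribution over instances on which every algorithm making at most $cST$ calls satisfies
\[
 \Prob\bigl(\min\{\norm{\nabla\Phi(\hat x)},\norm{\nabla P(\hat x)}\}\ge3\eps\bigr)\ge\frac25.
\]
The oracle returns $\nabla_xf$ exactly and adds to $\nabla_yf$ Gaussian noise whose law does not depend on $f$ or on the query. In particular, $\mathcal C_\eps(d_x,d_y)\ge cST$, and the expectation of either gradient norm exceeds $\eps$.
\end{theorem}

\paragraph{Proof Sketch.}
Write a point of $\R^{12}$ as $(t,z)$ with $z\in\R^{11}$. The function $F_\omega$ decreases with $t$ along a thin random tube. A room of length $n$ in the $t$ direction has radius about $n^{0.83}$. It lies at depth at most about $n^{1.24}$ inside a room of length $n^{1.24}$. Smoothness then permits an exit of radius about $n^{0.62}$.

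An algorithm can try to skip a room in two ways. It can search for the exit, whose contribution to (d) is of order
\[
 n\cdot(n^{0.62})^2\cdot\bigl(n^{0.62}/n^{0.83}\bigr)^{11}=n^{-0.07}.
\]
The three factors are the number of relevant breakpoints, the squared gradient, and the hitting probability. It can also search for the wall of a later room, which contributes
\[
 n^{1.0292}\cdot\bigl(n^{1.24}/n^{0.83}\bigr)^2\cdot\bigl(n^{0.83}/n\bigr)^{11}\le n^{-0.02}.
\]
Both contributions are summable over the hierarchy. With noise of variance $s^2$, Lemma~\ref{lem:two} then forces $\Omega(N(1+s^2))$ calls. The lift allows $N\asymp T$ and $1+s^2\asymp S$. Appendices~\ref{app:family} and~\ref{app:lower} contain the proof.

\paragraph{Comparison with Existing Results.}
The bound and its parameter range agree, up to constants, with Theorem~4.1 of \citet{zwy}. That theorem covers zero-respecting algorithms in dimension $\Theta(T)$. Compared with the $\eps^{-4}$ term of \citet{wu}, Theorem~\ref{thm:lower} removes both the growing dimension and the dependence of the noise on the hidden instance.

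\section{Upper Bounds in Fixed Dimension}\label{sec:upper}

\begin{theorem}[Every Fixed Dimension]\label{thm:upper}
For all $d_x,d_y$, $\kappa\ge1$, $\sigma\ge0$ and $T\ge2$, we have $\mathcal C_\eps(d_x,d_y)=\tO(ST)$.
\end{theorem}

\begin{theorem}[At Most Eight Primal Variables]\label{thm:fast}
There is a universal $\delta>0$ such that, for $d_x\le8$ and all $d_y$, $\kappa\ge1$, $\sigma\ge0$ and $T\ge2$,
\[
 \mathcal C_\eps(d_x,d_y)=\tO\bigl(ST\min\{S,T\}^{-\delta}\bigr).
\]
\end{theorem}

Both upper bounds also hold for $\norm{\nabla\Phi(\hat x)}\le\eps$ after adding $\tO(1+\kappa^3\sigma^2\eps^{-2})$ calls. The value of $\delta$ given by our proof is very small, and we have not optimized it.

\subsection{Proof Sketch}
Rescaling $y$ by $\sqrt\kappa$, the same factor that appears in the lift, makes the proximal subproblem $L$-strongly monotone. A cutting-plane method then estimates $\nabla P$ to accuracy of order $\eps$ with $\tO(S)$ calls. Descent on $P$ gives Theorem~\ref{thm:upper}.

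For Theorem~\ref{thm:fast}, we recover values of $P$ by integrating gradients along a tree. We first search the surface of a cube for a much lower point, discarding high points at coarse precision. If too many candidates survive, a nearby sublevel set at some height $H$ has volume at least $H^{8a}$, in normalized units, with $a=0.67$. We then sample densely enough to hit the lowest nearby set of this kind. If that search is also too expensive, it exhibits a new sublevel set with exponent nearly $2/(7-6a)$. This map drives every $a\in(2/3,5/6]$ past $5/6$, where the search is always cheap. Appendices~\ref{app:cut} and~\ref{app:fast} give the details.

\subsection{Consequences for Nonconvex Minimization}

\begin{corollary}[Optimality of SGD]\label{cor:min}
Consider functions on $\R^d$ with $L$-Lipschitz gradient and initial gap at most $\Delta$, under the oracle model of Section~\ref{sec:setup}. Put $S=\max\{1,\sigma^2/\eps^2\}$ and let $T$ exceed a universal constant. The complexity of finding a point with gradient norm at most $\eps$, with probability $2/3$, is $\Theta(ST)$ for $d\ge12$ and $\tO(ST\min\{S,T\}^{-\delta})$ for $d\le8$.
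\end{corollary}

\subsection{Comparison with Existing Upper Bounds}
In unrestricted dimension, the complexity of primal stationarity contains both $\sqrt\kappa\,T$ and $\kappa L\Delta\sigma^2\eps^{-4}$ \citep{wu}. Our results distinguish these terms. The factor $\sqrt\kappa$ disappears in every fixed dimension, while the stochastic term is fully present in dimension twelve. The saving in Theorem~\ref{thm:fast} vanishes when $S=1$, consistent with the noiseless lower bound of \citet{opw} for $d\ge6$.

\section{Conclusion and Future Work}
For bounded-variance gradient oracles, the $\kappa\eps^{-4}$ cost of NC-SC optimization and the $\eps^{-4}$ cost of nonconvex minimization both arise with twelve variables per player and Gaussian noise. Both rates can be improved polynomially with at most eight primal variables and a fixed dual dimension.

We have not decided dimensions nine, ten and eleven, or found the exact exponents below the critical dimension. We also do not treat a small dual dimension combined with a large primal one. Finally, our upper bounds count oracle calls only, and it would be interesting to obtain a comparable saving with a practical method.

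\appendix

\section{Proof of Proposition~\ref{prop:family}}\label{app:family}

\subsection{Scales and the random tree}
Let $\theta$ be the smooth step that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\theta'(s)$ proportional to $e^{-1/(s(1-s))}$ on $(0,1)$. On $\R^{11}$ put $B(z)=1-\theta(\norm z-1)$. Thus $B=1$ for $\norm z\le1$ and $B=0$ for $\norm z\ge2$. Since $\theta'$ increases on $(0,1/2]$ and is positive on $(0,1)$,
\begin{equation}\label{eq:B}
 1-B\le C\norm{\nabla B}\qquad\text{wherever }B\ge1/4.
\end{equation}

Fix a large constant $A_0$. Given $N$, choose an integer $K\ge1$ and $A\in[A_0,1.24A_0)$ with $A\cdot1.24^K=\log_2N$. Define
\[
 N_k=2^{\lceil A\cdot1.24^k\rceil},\quad M_k=2^{\lceil0.83A\cdot1.24^k\rceil},\quad
 \ell_k=2^{-k}N_k,\quad R_k=2^{-k}M_k,\quad w_k=\sqrt{N_{k+1}}.
\]
Then $N_K=N$, $N_{k+1}\asymp N_k^{1.24}$ and $M_k\asymp N_k^{0.83}$. Note that $0.62<0.83<1<0.83\cdot1.24$. We take $A_0$ so large that, for every $k\ge0$, each term of
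\begin{equation}\label{eq:scales}
 1,\quad w_k,\quad R_k,\quad\ell_k,\quad R_{k+1}
\end{equation}
is at least $100\max\theta'$ times the preceding one. All later constants may depend on $A_0$.

We build an ordered tree whose root is a $K$-room.
\begin{itemize}[itemsep=1pt]
\item A \emph{$0$-room} has no children.
\item For $k\ge1$, the children of a \emph{$k$-room} are $N_k/M_k$ nodes called \emph{$k$-groups}, followed by one childless \emph{$k$-exit}.
\item A $k$-group has $M_k/N_{k-1}$ children, all of which are $(k-1)$-rooms.
\end{itemize}
The \emph{scale} $\lambda_v$ of a node is $\ell_k$ for a $k$-room and $R_k$ for a $k$-group or $k$-exit. Order the nodes by depth-first preorder, written $\prec$. Each non-root node $v$ receives an independent vector $\omega_v$, uniform in the unit ball of $\R^{11}$. Its \emph{anchor} is
\[
 a_v=a_{\mathrm{parent}(v)}+\lambda_v\omega_v,\qquad a_{\mathrm{root}}=0.
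\]
By~\eqref{eq:scales}, the anchors of $v$ and all its descendants lie within $2\lambda_v$ of $a_{\mathrm{parent}(v)}$. Let $\mathcal I$ be the set of $0$-rooms, so that $|\mathcal I|=N/N_0$.

\subsection{The function}
Write $u=(t,z)\in\R\times\R^{11}$ and call $t$ time. We define a center $\pi(t)$ and a radius $\rho(t)$, and set
\[
 b(t,z)=B\bigl((z-\pi(t))/\rho(t)\bigr).
\]
For $t\le0$, let $\pi=0$ and $\rho=w_K$. At time $0$ we begin visiting the root. The visit of a node $v$ consists of the steps below. Each named phase is a half-open interval $[t_0,t_0+\lambda_v)$. During a phase, changing quantities are interpolated linearly in $\vartheta=\theta((t-t_0)/\lambda_v)$. Steps 2, 4 and 5 occur only if $v$ is a $k$-room with $k\ge1$.
\begin{enumerate}[itemsep=1pt]
\item \emph{Move.} The center $\pi$ moves from its current position to $a_v$.
\item \emph{Open.} The radius $\rho$ shrinks from $w_k$ to $w_{k-1}$. A profile $b_v=B((z-a_v)/r)$ is introduced, with $r$ growing from $w_k$ to $4R_k$ and then staying there.
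\item The children of $v$ are visited in order.
\item \emph{Widen.} The radius $\rho$ grows from $w_{k-1}$ to $w_k$.
\item \emph{Close.} The profile is $b_v=(1-\vartheta)B\bigl((z-a_v)/(4R_k)\bigr)+\vartheta b$.
\end{enumerate}
A room is \emph{active} from the start of Open to the end of Close. Let $\tau_k$ be the duration of the visit of a $k$-room. Then $\tau_0=N_0$ and
\[
 \tau_k=4\ell_k+(N_k/M_k+1)R_k+(N_k/N_{k-1})\tau_{k-1}.
\]
Hence $0\le\tau_k/N_k-\tau_{k-1}/N_{k-1}\le6\cdot2^{-k}$, and $N_k\le\tau_k\le7N_k$. After time $\tau:=\tau_K$, keep $\pi$ and $\rho$ constant.

Let $o_v$ be the time at which room $v$ becomes active. Put $D_v=2(o_v-o_{v^+})$, where $v^+$ is the room that encloses $v$, and $o_{v^+}=0$ for the root. For a $k$-room, $D_v\le14N_{k+1}$. Set
\[
 \chi(t)=\theta(t+1)\theta(\tau+1-t),\qquad\bar t=\int_0^t\chi,\qquad\varphi(s)=\int_{-\infty}^s\theta.
\]
The hard function is
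\begin{equation}\label{eq:F}
 F_\omega(t,z)=t+\varphi\bigl(\sqrt{1+\norm z^2}-2t\bigr)-U(t,z),\qquad
 U=(2\bar t+\rho)\,b+\sum_{v\text{ active}}D_v(b_v-b).
\end{equation}
It is smooth, because $\theta$ is flat at $0$ and $1$, and $b_v-b$ vanishes to infinite order at both ends of the active period. We call the $\varphi$ term the \emph{ramp}.

\paragraph{Decomposition into bumps.}
On each phase, and for $t<0$ and $t\ge\tau$, the function $U$ is a sum of \emph{bumps} $m(t)B((z-p(t))/r(t))$. Their masses $m\ge0$ and radii $r$ are deterministic.

Each active room $v$ contributes a \emph{shell} with center $a_v$. Its mass is $D_v$, or $(1-\vartheta)D_v$ while $v$ closes. The remaining bump is the \emph{core}, with center $\pi$, radius $\rho$ and mass
\[
 m_*=2(\bar t-o)+\rho\qquad(\text{plus }\vartheta D_v\text{ while }v\text{ closes}).
\]
Here $o$ is the opening time of the innermost active room, or $0$ if there is none. The \emph{strength} of a bump is $\Gamma=\rho$ for the core and $\Gamma=N_{k+1}/r$ for the shell of a $k$-room. All strengths are at least $1$.

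Suppose a $k$-room $v$ is active and has finished its Open phase. The core and the shells of descendants of $v$ then have centers within $2R_k$ of $a_v$ and radii at most $R_k$. They are therefore supported where the shell of $v$ is constant in $z$. This \emph{nesting} has two consequences. At any point, at most two bumps have a nonzero first or second derivative. If two bumps have nonzero $z$-gradients at the same point, they are the core and an opening shell, which share a center.

\subsection{Proof of (a)}
During a phase of length $\lambda$, each center and radius changes by at most $3\lambda$, and each changing bump has $r\le\lambda$. Thus
\begin{equation}\label{eq:speed}
 \norm{p'}+|r'|\le C,\qquad\norm{p''}+|r''|\le C/r.
\end{equation}
So the first and second derivatives of $B((z-p)/r)$ in $(t,z)$ are bounded by $C/r$ and $C/r^2$. Also $|\rho'|\le1/4$ by~\eqref{eq:scales}.

Every bump satisfies
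\begin{equation}\label{eq:mass}
 m/r+|m'|\le C\Gamma,\qquad\Gamma\le r,\qquad|m''|\le C.
\end{equation}
For a shell, this follows from $D_v\le14w_k^2$ and $w_k\le r\le\ell_k$. For the core, suppose the innermost active room is a $k$-room. Then $t-o\le7N_k=7w_{k-1}^2\le7\rho^2$, and the extra mass $\vartheta D_v$ is present only when $\rho=w_k$. If no room is active, then $\rho=w_K$ and $\bar t\le\tau+1\le8\rho^2$. These facts give~\eqref{eq:mass} for the core.

Each bump therefore has gradient norm at most $C\Gamma$ and Hessian norm at most $C$. The ramp also has a bounded Hessian. By nesting, $\nabla F_\omega$ is $C$-Lipschitz.

Direct evaluation gives $\nabla F_\omega(0)=(-3,0)$ and $F_\omega(0)\le1$. Since $\varphi(s)\ge(s-1)_+$, the first two terms of~\eqref{eq:F} have a nonnegative sum. Finally, $U$ is at most the total mass $2\bar t+\rho\le CN$. This proves (a).

\subsection{Proof of (b)}
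Let $Z_\omega=\{(t,z):\norm{z-\pi(\tau)}\le2w_K\}$. The point $\pi(\tau)$ is the anchor of the root's exit, which follows every $i\in\mathcal I$. Hence
\[
 \Prob(Z_\omega\cap Z_{\omega^i}\ne\emptyset)\le(4w_K/R_K)^{11}\le1/10.
\]

For $t\le0$ we have $\varphi'=1$, so $\partial_tF_\omega=-1-2\chi b\le-1$. Now let $t>0$, $(t,z)\notin Z_\omega$, and $\mathfrak g=\norm{\nabla_zF_\omega(t,z)}$.

Each term of $F_\omega$ has a $z$-gradient pointing away from its center, the center of the ramp being $0$. For $t<\ell_K$ the only bump is the core, which is centered at $0$. For $t\ge\ell_K$ the ramp vanishes on $\norm z\le8R_K$, a set containing the support of every bump. Together with nesting, this shows that all nonzero $z$-gradients at a point have the same direction. Thus $\mathfrak g$ is the sum of their norms.

By~\eqref{eq:speed}, the part of $\partial_tF_\omega$ caused by moving centers and radii is then at most $C\mathfrak g$ in absolute value. Therefore
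\begin{equation}\label{eq:dt}
 \bigl|\partial_tF_\omega-\bigl[1-2\varphi'-(2\chi+\rho')b+\zeta(\tilde b-b)\bigr]\bigr|\le C\mathfrak g.
\end{equation}
Here $\zeta=0$ unless a $k$-room $v$ is closing. In that case $\zeta=D_v\,d\vartheta/dt\ge0$ and $\tilde b=B((z-a_v)/(4R_k))\in[b,1]$.

\emph{Case $b\le1/4$.} If $\varphi'>0$ and $\norm z<1$, then $t<1$ and $b=1$, which is excluded. If $\norm z\ge1$, then $\varphi'\le\sqrt2\,\mathfrak g$. So~\eqref{eq:dt} gives $\partial_tF_\omega\ge7/16-C\mathfrak g$.

\emph{Case $b>1/4$.} Since $(t,z)\notin Z_\omega$, we have $t\le\tau$ and $\chi=1$. Always $m_*/\rho\ge1$. While a $k$-room closes, its children have taken time at least $N_k$, so
\[
 m_*/\rho\ge N_k/w_k\ge cN_k^{0.38},\qquad\zeta\le CN_{k+1}/\ell_k\le C2^kN_k^{0.24}.
\]
Thus $m_*/\rho\ge c(2+\zeta)$, and~\eqref{eq:B} yields $(2+\zeta)(1-b)\le C\mathfrak g$. By~\eqref{eq:dt},
\[
 \partial_tF_\omega\le-\tfrac34+(2+\zeta)(1-b)+C\mathfrak g\le-\tfrac34+C\mathfrak g.
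\]
In both cases $|\partial_tF_\omega|+C\mathfrak g\ge7/16$, which proves (b).

\subsection{Proof of (c) and (d)}
During a Move, the center of the core is a convex combination of the anchors of two consecutive nodes, except in the root's Move, where it is $0$. Every other center is a single anchor. Call a bump \emph{fresh for $i$} on a phase if one of the nodes defining its center follows $i$. Set
\[
 E_i((t,z),\omega)=\sum_{\text{bumps at time }t\text{ fresh for }i}\Gamma^2\,\mathbf 1\{\norm{z-p}\le2r\}.
\]
Bumps that are not fresh are identical in $F_\omega$ and $F_{\omega^i}$. In each function, at most two bumps have nonzero gradient at a given point, each of norm at most $C\Gamma$. This proves (c).

For $i\prec v$, consider the first node on the path from the root to $v$ that follows $i$. Let $s_i(v)$ be its scale. Its vector is resampled in $\omega^i$. Suppose a center $p$ gives weight at least $1/2$ to $a_v$. Then this vector has coefficient at least $s_i(v)/2$ in $p$. Conditioning on all other vectors gives
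\begin{equation}\label{eq:hit}
 \Prob\bigl(\norm{z-p(\omega^i)}\le2r\mid\omega\bigr)\le\bigl(4r/s_i(v)\bigr)^{11}.
\end{equation}

We next bound $\Sigma(v):=\sum_{i\in\mathcal I,\,i\prec v}s_i(v)^{-11}$. A node on the path to $v$ can determine $s_i(v)$ only for $i$ below its parent. An $l$-room on the path therefore contributes at most
\[
 M_{l+1}\ell_l^{-11}\le C2^{11l}N_l^{1.0292-11}\le CN_l^{-9.96}.
\]
An $l$-group or $l$-exit contributes at most
\[
 N_lR_l^{-11}\le C2^{11l}N_l^{1-9.13}\le CN_l^{-8.1}\le CN_{l-1}^{-9.96}.
\]
Summing along the path gives
\begin{equation}\label{eq:Sigma}
 \Sigma(v)\le CN_k^{-9.96}\ \text{ if $v$ is a $k$-room},\qquad
 \Sigma(v)\le CN_k^{-8.1}\ \text{ if }\lambda_v\ge R_k.
\end{equation}
Now fix $(t,z)$ and $\omega$, and bound the sum in (d) one bump at a time.

\emph{Shells.} By~\eqref{eq:hit} and~\eqref{eq:Sigma}, the shell of a $k$-room $v$ contributes at most
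\[
 C(N_{k+1}/r)^2r^{11}\Sigma(v)\le CN_{k+1}^2R_k^9\,N_k^{-9.96}\le CN_k^{2.48+7.47-9.96}=CN_k^{-0.01}.
\]
At most one $k$-room is active for each $k$, so these contributions have a bounded sum.

\emph{Core.} For $t<0$ the core is never fresh. Otherwise define $k$ as follows: $t$ lies in a phase of a $k$-room, or in the Move of a $(k+1)$-group or $(k+1)$-exit, or $t\ge\tau$ and $k=K$. Then $\rho\le w_k$. Each node defining the center is a $k$-room, a $k$-exit, or a node of level $k+1$, and so has scale at least $R_k$.

If the core is fresh for $i$, then $i$ precedes every node defining its center, with one exception. The exception is that $i$ is the starting node of the current Move. In that case $\rho=w_0$, and this single $i$ contributes at most $w_0^2\le C$. For all other $i$, apply~\eqref{eq:hit} to a node $v$ of weight at least $1/2$. Their total contribution is at most
\[
 C\rho^{13}\Sigma(v)\le CN_k^{8.06-8.1}\le C.
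\]
This proves (d). \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Let $\phi,\phi'$ be the reply densities at $u$ with respect to $O(u)+O'(u)$. Let $p_j,p_j'$ be the resulting densities of the transcript after $j$ calls. Define $\mathcal A_j=\int p_jp_j'/(p_j+p_j')$, so that $\mathcal A_0=1/2$. For $\alpha\in(0,1)$,
\[
 \frac{\phi\phi'}{\alpha\phi+(1-\alpha)\phi'}
 =(1-\alpha)\phi+\alpha\phi'-\frac{\alpha(1-\alpha)(\phi-\phi')^2}{\alpha\phi+(1-\alpha)\phi'}.
\]
The last fraction is at most $(\phi-\phi')^2/(\phi+\phi')\le2(\sqrt\phi-\sqrt{\phi'})^2$. Hence the left side integrates to at least $1-4\mathsf h^2$. Apply this with $\alpha=p_{j-1}/(p_{j-1}+p_{j-1}')$ wherever both densities are positive. We get
\[
 \mathcal A_{j-1}-\mathcal A_j\le4\int\min\{p_{j-1},p_{j-1}'\}\bigl(e(u_j)+e'(u_j)\bigr)\le4\,\E_\Pi e'(u_j)+4\,\E_{\Pi'}e(u_j).
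\]
By Cauchy--Schwarz,
\[
 \frac12-\mathcal A_Q=\frac14\int\frac{(p_Q-p_Q')^2}{p_Q+p_Q'}\ge\frac12\TV(\Pi,\Pi')^2.
\]
Summing the one-step bounds finishes the proof.
\end{proof}

\begin{proposition}[Normalized lower bound]\label{prop:base}
Let $s\ge0$, and let the oracle return $\nabla F_\omega(u)+s\xi$ with fresh $\xi\sim\mathcal N(0,I/12)$. If an algorithm makes $Q\le cN(1+s^2)$ calls, its output satisfies $\Prob(\norm{\nabla F_\omega(\hat u)}\ge c_0)\ge2/5$.
\end{proposition}

\begin{proof}
Two reply laws whose means differ by $v$ have $\mathsf h^2\le\mathbf 1\{v\ne0\}$. If $s>0$, they also have $\mathsf h^2\le3\norm v^2/(2s^2)$. Nonzero values of $E_i$ are at least $1$. Property (c) therefore shows that the oracles for $\omega$ and $\omega^i$ satisfy
\[
 \mathsf h^2\le\frac{C}{1+s^2}\bigl(E_i(u,\omega)+E_i(u,\omega^i)\bigr).
\]
Let $\Pi_\omega$ be the transcript law on $F_\omega$, and draw $i$ uniformly from $\mathcal I$. Given $i$, the pair $(\omega,\omega^i)$ is exchangeable. Given $\omega$, the run on $F_\omega$ is independent of $i$ and of the resampled entries. Lemma~\ref{lem:two} and (d) give
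\[
 \E\,\TV(\Pi_\omega,\Pi_{\omega^i})^2
 \le\frac{C}{(1+s^2)|\mathcal I|}\,\E_\omega\E_{\Pi_\omega}\sum_{j=1}^Q\sum_{i\in\mathcal I}\E\bigl[E_i(u_j,\omega^i)\mid\omega,u_j\bigr]
 \le\frac{CQ}{(1+s^2)N}.
\]
For small $c$ this is at most $1/100$, so the expected total variation is at most $1/10$.

The sum $\Pi_\omega(\hat u\in Z_\omega)+\Pi_{\omega^i}(\hat u\in Z_{\omega^i})$ is at most $1+\TV(\Pi_\omega,\Pi_{\omega^i})$ when the two sets are disjoint, and at most $2$ otherwise. Taking expectations and using (b) gives $2\Prob(\hat u\in Z_\omega)\le6/5$. Outside $Z_\omega$ the gradient norm is at least $c_0$.
\end{proof}

\paragraph{Class membership.}
Apply Proposition~\ref{prop:lift} to $F_\omega$ with $q=4\eps/(c_0\gamma)$, so that $q^2=64\eps^2/(c_0^2\kappa)$. By (a), the primal gap is at most $CN\eps^2/L$. Let $N$ be the largest power of two for which this is at most $\Delta$. Then $N\ge cT$. For large $T_0$, the value $N$ is admissible and $\norm{\nabla f(0,0)}\le3q\le\sqrt{L\Delta}$. The oracle adds $\sigma\xi$ to $\nabla_yf$ and has variance $\sigma^2$.

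If $d_x>12$, let $f$ ignore the extra primal coordinates. If $d_y>12$, subtract $\frac\mu2\norm{y'}^2$, where $y'$ collects the extra dual coordinates. These coordinates carry no information.

\paragraph{Query lower bound.}
The quadratic part of $f$ is known. A call at $(x,y)$ can thus be simulated by one call at $\beta y$ to the oracle of Proposition~\ref{prop:base}, with $s=\sigma/q$. Since $1+s^2\ge cS$, that proposition applies to any algorithm making at most $cST$ calls, with $\hat u=\beta\gamma\hat x$. With probability at least $2/5$,
\[
 \norm{\nabla\Phi(\hat x)}\ge\tfrac56\gamma qc_0=\tfrac{10}3\eps.
\]
As observed by \citet{zwy}, identity~\eqref{eq:envelope} and the $(5L/64)$-Lipschitz bound imply $\norm{\nabla\Phi(x)}\le\frac{133}{128}\norm{\nabla P(x)}$. Hence $\norm{\nabla P(\hat x)}\ge3\eps$ on the same event. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:cut}

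\begin{lemma}[Envelope gradients]\label{lem:cut}
Let $d=d_x+d_y$. Given $x$, $\alpha>0$ and $p\in(0,1)$, one can estimate $\nabla P(x)$ within $\alpha$, with probability at least $1-p$, using
\[
 \mathcal O\Bigl(d^3\bigl(1+\kappa\sigma^2/\alpha^2\bigr)\log^2\Bigl(\frac{d\kappa}p\Bigl(2+\frac{G+L\norm x}\alpha\Bigr)\Bigr)\Bigr)\quad\text{calls.}
\]
\end{lemma}

\begin{proof}
Put $\psi(u,v)=f(u,\sqrt\kappa\,v)+L\norm{u-x}^2$ and $V=(\nabla_u\psi,-\nabla_v\psi)$. The operator $V$ is $L$-strongly monotone and $3\kappa L$-Lipschitz. The first block of its unique zero $\zeta^*$ is $u_x$. One call gives an unbiased estimate of $V$ with variance at most $\kappa\sigma^2$.

Let $r=\alpha/(60dL)$. Median-of-means estimates $V(\zeta)$ within $Lr$, with failure probability $p'$, using $\mathcal O((1+\kappa\sigma^2/(Lr)^2)\log(2/p'))$ calls. Assume for now that every estimate has this accuracy.

Start with the ball $\mathcal K$ of radius $R=r+\sqrt\kappa G/L+2\norm x$ about $0$. Strong monotonicity gives $\norm{\zeta^*}\le R-r$. While $\operatorname{diam}\mathcal K>30dr$, obtain an estimate $g$ of $V$ at the centroid $\zeta$ of $\mathcal K$. Then intersect $\mathcal K$ with the ball
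\[
 \{\xi:W(\xi)\le Lr^2\},\qquad W(\xi)=\tfrac L2\norm{\xi-\zeta}^2+\ip g{\xi-\zeta}.
\]
Strong monotonicity gives $W(\zeta^*)\le-\frac L2\norm{\zeta^*-\zeta}^2+Lr\norm{\zeta^*-\zeta}\le Lr^2/2$. Also $W$ is $9\kappa LR$-Lipschitz on the initial ball. So $\mathcal K$ always contains the ball of radius $r^2/(18\kappa R)$ about $\zeta^*$.

Each step removes all points with $\ip g{\xi-\zeta}\ge0$ and $\norm{\xi-\zeta}>\sqrt2r$. A closed half-space containing the centroid holds at least a $1/e$ fraction of a convex body \citep{grunbaum}. A section of $\mathcal K$ orthogonal to a diameter has area at most $d\vol(\mathcal K)/\operatorname{diam}\mathcal K$, as one sees by coning it to the diameter's endpoints. The ball of radius $\sqrt2r$ about $\zeta$ therefore holds at most a $2\sqrt2/30<1/10$ fraction of $\mathcal K$. Each step thus multiplies the volume by at most $3/4$, and the loop ends within $\mathcal O(d\log(2\kappa R/r))$ steps.

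For any remaining $(u,v)\in\mathcal K$, the vector $2L(x-u)$ is within $60dLr=\alpha$ of $\nabla P(x)$. Cap the number of steps at the bound above, return $0$ if the cap is exceeded or $\mathcal K$ degenerates, and choose $p'$ by a union bound.
\end{proof}

\paragraph{Normalization.}
The function $L\norm x^2-P(x)$ is a supremum of affine functions. The function
\[
 P(x)+L\norm x^2=\min_u\bigl\{\Phi(u)+\tfrac L2\norm u^2+\tfrac L2\norm{u-2x}^2\bigr\}
\]
is also convex. Hence $\nabla P$ is $2L$-Lipschitz. From now on let
\[
 F(x)=\frac{18L}{\eps^2}P\Bigl(\frac{\eps x}{6L}\Bigr).
\]
Then $\nabla F$ is $1$-Lipschitz, $F(0)-\inf F\le18T$, and the goal is $\norm{\nabla F}\le3$. Lemma~\ref{lem:cut} provides the only access to $F$ that we use:
\begin{equation}\label{eq:primitive}
 \nabla F(x)\text{ can be estimated within }w\text{ using }\tO(1+S/w^2)\text{ calls.}
\end{equation}
In both algorithms the number of estimates, the norms of the points and the values $1/w$ are bounded by a polynomial in $T$. We can therefore make the total failure probability of these estimates at most $1/100$. In the analysis, we replace each failed estimate by the exact gradient. Every estimate is then accurate, and its law depends only on $x$ and $w$. A run that exceeds the stated budget is stopped.

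\paragraph{Descent steps.}
A \emph{descent step} at $x$ obtains an estimate $g$ with error at most $1/2$. If $\norm g\le2$, the algorithm terminates and returns $x$. Otherwise it moves to $x-g/\norm g$. In the latter case,
\begin{equation}\label{eq:descent}
 F(x-sg/\norm g)\le F(x)-\tfrac32s+\tfrac12s^2\le F(x)-s\qquad(0\le s\le1).
\end{equation}
Repeated descent steps therefore terminate within $18T+1$ steps, each costing $\tO(S)$ calls. This proves Theorem~\ref{thm:upper}. \qed

\paragraph{Primal stationarity.}
Find $x$ with $\norm{\nabla P(x)}\le\eps/2$. Obtain $g$ from Lemma~\ref{lem:cut} with $\alpha=\eps/(2\kappa)$ and $p=1/100$, and return $x-g/(2L)$. This point is within $\eps/(4\kappa L)$ of $u_x$, so its primal gradient has norm at most $\eps$. The added cost is $\tO(1+\kappa^3\sigma^2\eps^{-2})$.

\section{Proof of Theorem~\ref{thm:fast} and Corollary~\ref{cor:min}}\label{app:fast}
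We keep the normalization of Appendix~\ref{app:cut}. By adding unused coordinates, we may assume that $F$ is defined on $\R^8$.

\paragraph{Parameters.}
Let $\iota=10^{-5}$ and $a_0=0.67$. As long as $a_j\le5/6+2\iota$, set
\begin{equation}\label{eq:a}
 a_{j+1}=\frac2{7-6a_j}-11\iota.
\end{equation}
For $0.67\le a\le1$ we have $\frac2{7-6a}-a=\frac{(2a-1)(3a-2)}{7-6a}>10^{-3}$. The sequence therefore ends at some $a_J\in(5/6+2\iota,1]$, with $J$ universal.

Let $\Lambda=C\log T$ for a large constant $C$. Let $H_0$ be the largest power of four such that $H_{\max}:=H_0^{3^{J+1}}$ satisfies $H_{\max}^{10}\le\min\{S,T\}$. We prove the bound $\tO(STH_0^{-\iota})$, which gives the theorem with $\delta=\iota/(10\cdot3^{J+1})$. If $H_0^\iota\le C\Lambda$, that bound already follows from Theorem~\ref{thm:upper}. So assume that $H_0^\iota$ exceeds a sufficiently large multiple of $\Lambda$.

\subsection{Function values from gradients}

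\begin{lemma}[Simultaneous value estimates]\label{lem:values}
Suppose $h^2\le S$, and let $n$ points lie in $x+[-2h,2h]^8$. All differences $F(y)-F(x)$ at these points can be estimated within $H'$ using
\[
 \tO\bigl(n+Sn^{1-2/D}h^2/H'^2\bigr)
\]
calls, with $D=8$. If the points lie on the surface of $x+[-h,h]^8$, one may take $D=7$. The failure probability can be any inverse polynomial in $T$, provided $n$, $h$ and $1/H'$ are polynomially bounded in $T$.
\end{lemma}

\begin{proof}
We first estimate $F(v)-F(u)$ within $\eta$ using $\tO(1+Sr^2/\eta^2)$ calls, where $0<r=\norm{v-u}\le Ch$. Put $w_*=\eta/(2r)$. If $w_*\ge r$, one gradient estimate at $u$ with accuracy $w_*$ suffices, because $w_*r+r^2/2\le\eta$.

Otherwise let $w_j=2^{-j}r$, and let $m$ be the first index with $w_m\le w_*$. Draw a uniform point of the segment $[u,v]$. Let $Y_j$ be the inner product of $v-u$ with a gradient estimate of accuracy $w_j$ at that point. Then $\E Y_m$ is within $\eta/2$ of $F(v)-F(u)$, and
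\[
 \E Y_m=\E Y_0+\sum_{j=1}^m\E(Y_j-Y_{j-1}).
\]
The variable in the $j$th term ranges over an interval of length $\mathcal O(rw_j)$. For $j=0$ this uses smoothness. By Hoeffding's inequality, $\tO(r^2w_j^2/\eta^2)$ independent copies estimate its mean within $\eta/(2m+2)$. Since $w_j^2\le CS$, each copy costs $\tO(S/w_j^2)$ by~\eqref{eq:primitive}. This proves the bound for one segment.

Now partition the cube dyadically to depth $\lceil\log_2n\rceil$. Represent the whole cube by $x$, and every other occupied cell by one of its points. Join each representative to that of its parent cell, and each point to the representative of its finest cell. At depth $j$ there are at most $\min\{n,C2^{Dj}\}$ edges, each of length at most $Ch2^{-j}$. The squared lengths of all edges thus sum to $\mathcal O(n^{1-2/D}h^2)$. Estimate each edge within $H'/(1+\lceil\log_2n\rceil)$ and add along paths.
\end{proof}

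\subsection{Two searches}
Write
\[
 y\preceq x\quad\Longleftrightarrow\quad F(y)+\tfrac12\norm{y-x}_\infty\le F(x).
\]
This relation is transitive. Call $x$ \emph{$(j,H)$-wide} if
\[
 \vol\{y:\norm{y-x}_\infty\le H,\ F(y)\le F(x)+H\}\ge H^{8a_j}.
\]
Both searches start at a point $x$ and maintain a list of candidates. They proceed in \emph{rounds}, which depend on a budget $H$, a radius $h$, a number $D\in\{7,8\}$, and a precision $H'$. A round on a list of $n$ points does the following.
\begin{quote}
If $n^{1-2/D}h^2>HH'^2$, the search \emph{aborts}. Otherwise, estimate $F(y)-F(x)$ within $H'$ for each listed $y$, and discard $y$ if its estimate exceeds $2H'$.
\end{quote}
Survivors satisfy $F(y)\le F(x)+3H'$. A listed point with $F(y)\le F(x)+H'$ always survives. All lists below have at most $H_{\max}^{10}\le S$ points, and all radii have $h^2\le S$. By Lemma~\ref{lem:values}, a round costs $\tO(SH)$. Each search has $\mathcal O(\log T)$ rounds.

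\paragraph{Surface search.}
Use the budget $H_0$, $D=7$, and a power of two $h\in[H_0^{1+\iota},2H_0^{1+\iota}]$. Let $\mathcal S$ be the surface of $x+[-h,h]^8$. Run rounds at precisions $H'=h^2,h^2/4,\dots,H_0$. The list at precision $H'$ is a subset of the grid $\mathcal S\cap(x+\sqrt{H'}\,\mathbb Z^8)$. The first list is the whole grid. After a round at precision $H'$, the next list consists of the points of the next grid within $\ell_\infty$-distance $\sqrt{H'}$ of a survivor.

If the last round gives some point an estimate of at most $-h+2H_0$, move there. If it gives no such point, take descent steps from $x$ until termination.

\begin{lemma}\label{lem:surface}
The surface search has one of three outcomes.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt]
\item It moves to a point $x'\preceq x$ with $F(x')\le F(x)-h/2$.
\item The algorithm terminates within $\mathcal O(h^2)$ descent steps.
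\item It aborts and identifies a power of two $H^+\in[H_0,H_0^3]$ such that $x$ is $(0,H^+)$-wide.
\end{enumerate}
\end{lemma}

\begin{proof}
A move has $F(x')-F(x)\le-h+3H_0\le-h/2$ and $\norm{x'-x}_\infty=h$. This is (i).

Suppose the rounds finish without a move. Let $y^*$ minimize $F$ on $\mathcal S$, and assume for contradiction that $F(y^*)\le F(x)-h$. Round $y^*$ coordinatewise to the grid of precision $H'$. Coordinates at distance $h$ from those of $x$ are unchanged, and $\nabla F(y^*)$ vanishes in every other coordinate. The rounded point therefore has value at most $F(y^*)+H'$. Successive roundings are within $\sqrt{H'}$ in $\ell_\infty$, so by induction each is listed and survives. The last one has an estimate of at most $-h+2H_0$, a contradiction.

Thus $F>F(x)-h$ on $\mathcal S$. By~\eqref{eq:descent}, the descent path from $x$ cannot reach $\mathcal S$. It ends inside the cube at a point with gradient norm at most $3$. Smoothness bounds the total decrease, and hence the number of steps, by $\mathcal O(h^2)$. This is (ii).

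The first round has at most $3^8$ points and does not abort. Suppose a later round aborts at precision $H'\ge H_0$ with $n$ points. Then
\[
 n>(H_0H'^2/h^2)^{7/5}\ge cH'^{\,1.4(1-2\iota)}.
\]
The previous round left at least $n/5^8$ survivors. They are $2\sqrt{H'}$-separated in $\ell_\infty$ and have values at most $F(x)+12H'$. The cubes of half-side $\sqrt{H'}$ around them have disjoint interiors and lie in $x+[-2h,2h]^8$. On at least half of each cube the linear Taylor term is nonpositive, so there $F\le F(x)+16H'$. These halves have total volume at least
\[
 cnH'^4\ge cH'^{\,5.4-2.8\iota}.
\]
Let $H^+$ be the least power of two that is at least $16H'^{1+\iota}$. Then $\max\{2h,16H'\}\le H^+\le H_0^3$. Since $8a_0(1+\iota)=5.36(1+\iota)<5.39$ and $H_0$ is large, $x$ is $(0,H^+)$-wide.
\end{proof}

\paragraph{Sampling search.}
This search has parameters $(j,H)$, where $H\in[H_0,H_{\max}]$ is a power of two. It is run only at a $(j,H)$-wide point $x$. Use the budget $H$, $D=8$ and $h=H^{1+\iota}$. The first list consists of
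\[
 \bigl\lceil\Lambda(4h/H^{a_j})^8\bigr\rceil
\]
independent uniform points of $x+[-2h,2h]^8$. Run rounds at precisions $H'=H^2,H^2/2,\dots,H$, passing the survivors to the next round.

Call a final survivor $y$ \emph{admissible} if its estimate plus $\frac12\norm{y-x}_\infty$ is at most $3H$. Choose an admissible point with the smallest estimate, and take $8H$ descent steps from it. Unless the algorithm terminates, call the resulting point $x'$. If no point is admissible, declare failure.

\begin{lemma}\label{lem:sample}
Except with probability $\mathcal O(e^{-\Lambda}\log T)$ over the samples, the sampling search terminates the algorithm at an acceptable point or has one of the following outcomes.
\begin{enumerate}[label=\textup{(\roman*)},itemsep=1pt]
\item It moves to $x'\preceq x$, and every $(j,H)$-wide point $y\preceq x'$ satisfies $F(y)\le F(x)-h/2$.
\item It aborts, $j<J$, and it identifies a power of two $H^+\in[H,H^3]$ such that $x$ is $(j+1,H^+)$-wide.
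\end{enumerate}
\end{lemma}

\begin{proof}
Write $a=a_j$. Let $\mathcal Y$ be the set of $(j,H)$-wide points $y\preceq x$ with $\norm{y-x}_\infty\le h$. It contains $x$. Put $m=\inf_{\mathcal Y}F$, and fix $y^*\in\mathcal Y$ with $F(y^*)\le m+H$ before sampling. For each precision $H'$, let
\[
 \mathcal B_{H'}=\{y:\norm{y-x}_\infty\le2h,\ F(y)\le F(x)+6H'\}.
\]
Two events hold outside the stated exceptional probability. First, since $y^*$ is wide, some sample $z$ has $\norm{z-y^*}_\infty\le H$ and $F(z)\le F(y^*)+H$. Second, by the Chernoff bound, each $\mathcal B_{H'}$ contains at most
\begin{equation}\label{eq:count}
 C\Lambda\bigl(1+\vol(\mathcal B_{H'})/H^{8a}\bigr)
\end{equation}
samples. Assume both events.

\emph{The search completes.} Since $F(z)\le F(x)+H$, the point $z$ survives every round. It is admissible because $F(z)-F(x)+\frac12\norm{z-x}_\infty\le\frac32H$. The chosen point $z'$ therefore satisfies
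\[
 F(z')\le F(z)+2H\le m+4H,\qquad F(z')+\tfrac12\norm{z'-x}_\infty\le F(x)+4H.
\]
The descent steps lower $F$ by at least $8H$ and move a distance of at most $8H$. Hence $x'\preceq x$ and $F(x')<m$. A $(j,H)$-wide point $y\preceq x'$ thus satisfies $y\preceq x$ but lies outside $\mathcal Y$. So $\norm{y-x}_\infty>h$, which gives (i).

\emph{The search aborts.} In the first round $n^{3/4}h^2\le C\Lambda H^4\le H^5$, so that round does not abort. Suppose a later one aborts at $H'=H^b$, where $1\le b<2$. Its $n$ points survived precision $2H'$ and so lie in $\mathcal B_{H'}$. The abort condition gives
\[
 n^{1/8}>H^{(2b-1-2\iota)/6},
\]
and in particular $n$ is much larger than $\Lambda$. Put $e=a+(2b-1)/6$. By~\eqref{eq:count} and our assumption on $H_0$,
\begin{equation}\label{eq:volume}
 4H^{1+\iota}\ge\vol(\mathcal B_{H'})^{1/8}\ge c\Lambda^{-1/8}H^{e-\iota/3}\ge4H^{e-\iota}.
\end{equation}
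Therefore $e\le1+2\iota$, that is,
\[
 1\le b\le\bar b:=(7-6a)/2+6\iota.
\]
This forces $a\le5/6+2\iota$, so $j<J$.

Let $H^+$ be the least power of two that is at least $6H^{b+\iota}$. Then $\max\{2h,6H'\}\le H^+\le H^{b+2\iota}\le H^3$. The ratio $e/b=1/3+(a-1/6)/b$ decreases in $b$ and equals $(1+2\iota)/\bar b$ at $b=\bar b$. Consequently,
\[
 \frac{e-\iota}{b+2\iota}\ge\frac eb-4\iota\ge\frac1{\bar b}-4\iota\ge\frac2{7-6a}-11\iota=a_{j+1}.
\]
By~\eqref{eq:volume}, $\vol(\mathcal B_{H'})\ge(H^+)^{8a_{j+1}}$, which proves (ii).
\end{proof}

\subsection{The algorithm and its cost}
Start at $x=0$. An \emph{iteration} runs the surface search at the current point. If that search aborts, the iteration runs the sampling search with $j=0$ and the identified scale. After each further abort, it increases $j$ by one and uses the newly identified scale.

By Lemma~\ref{lem:sample}, some search with $j\le J$ completes, and all scales are at most $H_{\max}$. Every iteration that does not terminate lowers $F$ by at least $1$. There are thus at most $18T+1$ iterations. A union bound shows that all estimates and sampling events are good with probability at least $9/10$. On that event, the successive current points form a decreasing chain for $\preceq$.

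Charge each iteration to the search that completes. Budgets increase within an iteration, so an iteration charged to a search of budget $H$ costs $\tO(SH)$. This includes its $8H$ descent steps.

At most $36T/H_0^{1+\iota}$ iterations end in outcome (i) of Lemma~\ref{lem:surface}. Outcome (ii) of that lemma occurs at most once and costs $\tO(SH_0^3)$.

Consider two iterations charged to the same pair $(j,H)$. The later one starts at a $(j,H)$-wide point. By Lemma~\ref{lem:sample}(i), its starting value is lower than that of the earlier one by at least $H^{1+\iota}/2$. So at most $1+36T/H^{1+\iota}$ iterations are charged to $(j,H)$.

There are $\mathcal O(\log T)$ pairs $(j,H)$, each with $H_0\le H\le H_{\max}$. Since $H_{\max}^{10}\le T$, the total number of calls is
\[
 \tO\bigl(SH_{\max}+STH_0^{-\iota}\bigr)=\tO\bigl(STH_0^{-\iota}\bigr).
\]
This proves Theorem~\ref{thm:fast}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:min}]
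For the lower bound, use $x\mapsto(q/\beta)F_\omega(\beta x)$ with $q=3\eps/c_0$ and $\beta=L/(C_0q)$, ignoring any extra coordinates. This function has an $L$-Lipschitz gradient and gap at most $CN\eps^2/L$. Apply Proposition~\ref{prop:base} with $N\asymp T$ and $s=\sigma/q$.

SGD with a randomly selected output iterate has expected squared gradient norm $\mathcal O(L\Delta/Q+\sigma\sqrt{L\Delta/Q})$ after $Q$ calls \citep{gl}. Markov's inequality gives the matching bound $\mathcal O(ST)$.

For $d\le8$, the proof above uses only smoothness, the gap bound and~\eqref{eq:primitive}. For minimization, median-of-means provides~\eqref{eq:primitive} directly.
\end{proof}

\end{document}
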